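\documentclass{llncs}

\usepackage{amsmath, amssymb}

\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Alg}{Alg}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mm}[1]{\langle #1\rangle}

\begin{document}

\title{The Maximal Bilinear Complexity\\ of Associative Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that the largest bilinear complexity of an $n$-dimensional associative algebra over an algebraically closed field or over the reals is $\frac{5\sqrt5-11}{2}n^2+O(n^{3/2})$. The proof rests on a structure theorem valid over every field: the multiplication of any algebra differs from a multiplication with vanishing triple products by a bilinear map of rank $O(n^{25/16+\eps})$. Over every field we also prove that an algebra with $g$ generators has rank $O(g^{7/16}n^{25/16+\eps})$, and that quadratic rank requires linearly many generators. Finally, over algebraically closed fields the hardest algebras are not the typical ones: the general member of a family of algebras of maximal dimension has the smaller rank $(\frac{4}{45}+o(1))n^2$.
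\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how hard it can be to multiply two elements of an $n$-dimensional associative algebra. The measure is the rank, or bilinear complexity: the least number of products of a linear form in the first factor with a linear form in the second from which the result can be recovered linearly. Trivially $n^2$ products suffice.

The search for algebras of high rank is one of the motivations of Pospelov's work on group algebras~\cite{Posp}. He recalls that over algebraically closed fields there are algebras of rank greater than $n^2/27$~\cite[Exercise~17.20]{BCS}, although no concrete ones are known. He compares this with Boolean functions, whose maximal circuit size was found asymptotically by Lupanov~\cite{Lupa} and is attained by almost all functions. For arbitrary bilinear maps the counterpart of Lupanov's theorem is now known. Lickteig~\cite{Lick} determined the generic rank, and Buczy\'nski and Micha{\l}ek~\cite{BuMi} recently proved that the maximal rank in format $n\times n\times n$ is $n^2/3+O(n^{3/2})$ over algebraically closed fields and over $\RR$. We know of no earlier upper bound for all associative algebras with a smaller leading term.

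There is no classification of algebras to work with. The number of parameters on which they depend is known to be $(\frac4{27}+o(1))n^3$~\cite{Nere}, but counting parameters gives only lower bounds for the rank, since a small family may consist of hard maps. An upper bound has to turn associativity into an algorithm.

Our main result is that over an algebraically closed field or over $\RR$ the maximal rank of an $n$-dimensional algebra is
$$
\kappa n^2+O(n^{3/2}),\qquad \kappa=\Bigl(\frac{\sqrt5-1}{2}\Bigr)^{5}=\frac{5\sqrt5-11}{2}=0.09016\dotso
$$
It follows from a structure theorem which holds over every field. Every algebra has a decomposition $X\oplus B\oplus W$ as a vector space such that its multiplication agrees with the single component $X\times X\to W$ up to a bilinear map of rank $O(n^{25/16+\eps})$. Associativity can be satisfied with any bilinear map as this component, and it makes all the rest cheap. The value $25/16$ comes from current bounds for rectangular matrix multiplication~\cite{AvBZ,OAI,Uzna}. For the main result Strassen's algorithm~\cite{Stra} is enough.

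The same method shows where algebras of high rank cannot be found. Over every field, an algebra with $g$ generators has rank
$$
O\bigl(g^{7/16}\,n^{25/16}\,(n/g)^{\eps}\bigr).
$$
In particular, rank $\Omega(n^2)$ is possible only if the radical modulo its square has dimension $\Omega(n)$. Every algebra with $n^{o(1)}$ generators has rank at most $n^{25/16+o(1)}$, however complicated its radical is. This covers group algebras in all characteristics, so they cannot supply the examples sought in~\cite{Posp}. We do not know whether the bound is tight; our lower bound for $g\ge2$ generators is of order $gn$.

We also examine the analogy with Boolean functions. It is exact for circuit size: the hardest algebras over $\FF_2$, and almost all of them, need $(\frac4{81}+o(1))n^3/\log_2n$ gates. It fails for rank. Over an algebraically closed field the general member of a family of algebras of maximal dimension has rank $(\frac4{45}+o(1))n^2$, and $\frac4{45}=0.08888\dotso$ is less than $\kappa$.

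Several ideas used here have a history. That algebras with vanishing triple products dominate the count of all algebras, and that a small set of elements controls much of the remaining multiplication, goes back to Higman~\cite{Higm} and Sims~\cite{Sims} for $p$-groups. For algebras and rings see~\cite{KrPr,Nere,BlMc}; the last paper uses blocks of about $\sqrt n$ generators, following Newman and Seeley. Our structure theorem is an analogue of these enumeration results for the rank of each individual algebra. Evaluating a combination of products $u_iv_j$ by a matrix multiplication is the baby-step giant-step method of~\cite{PaSt,BrKu}.

The paper is arranged as follows. Sections~\ref{sec:basics} and~\ref{sec:model} fix the algebraic notation and the model of computation. Section~\ref{sec:known} states the results we use from the literature. The structure theorem is proved in Sect.~\ref{sec:structure}. Section~\ref{sec:lower} contains the lower bounds, which come from counting. In Sect.~\ref{sec:upper} we prove the upper bounds and determine the maximal and the typical complexity. Open problems are listed in Sect.~\ref{sec:conclusion}.

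\section{Basic Definitions}\label{sec:basics}

Throughout, $k$ is a field and vector spaces are finite-dimensional. An \emph{algebra} is an associative $k$-algebra with unity. For subspaces $U,\,V$ of an algebra $A$ we write $UV$ for the span of all products $uv$ with $u\in U$, $v\in V$. The dual space of $A$ is $A^\ast$, and ${}^\perp$ denotes annihilators with respect to the pairing of $A$ and $A^\ast$.

Elements $t_1,\dotsc,t_g$ \emph{generate} $A$ if the words in them, including the empty word, span $A$. The \emph{radical} $\rad A$ is the largest nilpotent ideal of $A$. By Wedderburn's theorem, $A/\rad A$ is a direct product of matrix algebras over division algebras.

An algebra with a chosen basis is described by its $n^3$ structural constants. We denote by $\Alg_n\subseteq k^{n^3}$ the set of all tables of constants arising in this way. If $k$ is algebraically closed, this set is constructible.

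Every bilinear map $\beta\colon X\times X\to W$ defines an algebra $A_\beta=k\oplus X\oplus W$. Here $1\in k$ is the unity, $xy=\beta(x,y)$ for $x,y\in X$, and $XW=WX=WW=0$. Associativity holds because every product of three elements of $X\oplus W$ vanishes.

\section{Computational Model}\label{sec:model}

The \emph{rank} $\rk\phi$ of a bilinear map $\phi\colon U\times V\to W$ is the least $r$ for which
$$
\phi(x,y)=\sum_{i=1}^r f_i(x)\,g_i(y)\,w_i
$$
with $f_i\in U^\ast$, $g_i\in V^\ast$ and $w_i\in W$. The rank $\rk A$ of an algebra is the rank of its multiplication. We identify $\phi$ with the trilinear form $z(\phi(x,y))$ on $U\times V\times W^\ast$. A \emph{restriction} of $\phi$ is obtained by a linear substitution in each of the three arguments.

We use the following elementary facts without comment. Rank is subadditive, does not grow under restriction, and is invariant under permutations of the three arguments. If $U=U_1+U_2$, then $\rk\phi$ is at most the sum of the ranks of $\phi$ on $U_1\times V$ and on $U_2\times V$. In particular, if $e_1,\dotsc,e_m$ span $U$, then $\rk\phi$ is at most the sum of the ranks of the linear maps $\phi(e_i,\cdot)$. The same holds for $V$ and $W^\ast$.

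Let $M_k(a,b,c)$ be the maximal rank of a bilinear map $k^a\times k^b\to k^c$. The quantity we want to determine is
$$
R_k(n)=\max\{\rk A:\ A\text{ is an algebra of dimension $n$ over $k$}\}.
$$
Matrix multiplication is the trilinear form
$$
\mm{a,b,c}=\sum_{i\le a}\sum_{j\le b}\sum_{l\le c}x_{ij}y_{jl}z_{li},
$$
and its exponent is $\omega=\inf\{\tau:\rk\mm{m,m,m}=O(m^\tau)\}$. We call a number $\theta\in(0,1)$ \emph{admissible} over $k$ if
$$
\rk\mm{m,m,m^2}=O(m^{3+\theta}).
$$
Implied constants may depend on $k$, $\theta$ and $\eps>0$, but never on the algebra.

\section{Bounds for the Rank of Bilinear Maps and Matrix Multiplication}\label{sec:known}

The form $\mm{m,m,m^2}$ is a sum of $m$ copies of $\mm{m,m,m}$. Hence $\theta=\log_27-2$ is admissible by Strassen's algorithm~\cite{Stra}, and every $\theta\in(0,1)$ is admissible if $\omega=2$. The next statement is the case $(a,b,c)=(2,1,1)$ of~\cite[Theorem~1.2]{AvBZ}, which builds on~\cite{OAI,Uzna}.

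\begin{theorem}[\cite{AvBZ}]\label{thm:rect}
Over every field, every $\theta\in(\frac18,1)$ is admissible.
\end{theorem}

The following theorem combines Proposition~3.2 of~\cite{BuMi} with Lickteig's estimate, in the form given in Lemma~A.1 of the same paper.

\begin{theorem}[\cite{BuMi,Lick}]\label{thm:bumi}
Let $k$ be algebraically closed or $k=\RR$. Let $p_1\le p_2\le p_3$ be positive even integers and let $t\ge1$ be an integer. Then
$$
M_k(tp_1,tp_2,tp_3)\le(t^2+t)\,p_3\left\lceil\frac{p_1p_2}{p_1+p_2+p_3-2}\right\rceil .
$$
\end{theorem}

The asymptotic consequence is stated in~\cite{BuMi} for fixed proportions of the three dimensions. We need it uniformly, so we repeat the calculation.

\begin{corollary}\label{cor:bumi}
Let $k$ be algebraically closed or $k=\RR$. For all $1\le a,b,c\le n$,
$$
M_k(a,b,c)\le\frac{abc}{a+b+c}+O(n^{3/2}).
$$
\end{corollary}

\begin{proof}
Put $G(a,b,c)=abc/(a+b+c)$ and $t=\lceil\sqrt n\rceil$. Round $a,b,c$ up to multiples of $2t$ and call the results $tp_1\le tp_2\le tp_3$. Then $P=p_1+p_2+p_3$ satisfies $6\le P=O(\sqrt n)$. Since $1/(P-2)\le1/P+3/P^2$, Theorem~\ref{thm:bumi} gives
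$$
M_k(a,b,c)\le(t^2+t)\bigl(G(p_1,p_2,p_3)+2P\bigr)=G(tp_1,tp_2,tp_3)+O(n^{3/2}).
$$
The partial derivatives of $G$ lie between $0$ and the sum of its arguments. So rounding has changed $G$ by $O(tn)=O(n^{3/2})$.
\qed
\end{proof}

For Boolean circuits we use Pippenger's theorem on the evaluation of monomials, with exponents $0$ and $1$ and written additively.

\begin{theorem}[\cite{Pipp}]\label{thm:pipp}
Let $p,q\to\infty$ with $\log p=o(q)$ and $\log q=o(p)$. Then any $p$ sums of subsets of $q$ variables can be computed with $(1+o(1))pq/\log_2(pq)$ additions.
\end{theorem}

\section{Structure of Associative Algebras}\label{sec:structure}

The proof plays two reasons for cheapness against each other. Multiplication by the elements of a subspace is cheap if each of them acts with small rank. It is also cheap if the subspace has the form $UV$ with $U$ and $V$ small, because associativity then turns it into a matrix product. The same two alternatives apply to the coordinates of the result. We first show that small subspaces can detect all bilinear forms of large rank in a given family.

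\subsection{Detecting Forms of Large Rank}

To treat all fields together, let $K=k$ if $k$ is finite and let $K$ be the algebraic closure of $k$ otherwise. For a subset $S$ of a vector space over $K$ put $\size S=\log_q\sharp S$ if $\sharp k=q$, and let $\size S$ be the dimension of the Zariski closure of $S$ if $k$ is infinite. The empty set has size $-\infty$. In both cases the image of $K^m$ under a polynomial map has size at most $m$.

\begin{lemma}\label{lem:detect}
Let $L,\,P,\,Q$ be vector spaces over $k$, and let $b_\ell$ be a bilinear form on $P\times Q$ depending linearly on $\ell\in L$. Let $1\le r\le s$ be integers. Suppose that for every integer $\rho$ with $r\le\rho\le s$ the set
$$
L_\rho=\{\ell\in L\otimes K:\ \min(\rk b_\ell,\,s)=\rho\}
$$
has size at most $(s/3-2)\rho$. Then there are subspaces $U\subseteq P$ and $V\subseteq Q$ of dimension at most $s$ such that $\rk b_\ell<r$ for every $\ell\in L$ with $b_\ell(U,V)=0$.
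\end{lemma}

\begin{proof}
Extend scalars to $K$. Let $\Omega=P^s\times Q^s$ be the space of tuples $(u_1,\dotsc,u_s,v_1,\dotsc,v_s)$, and let $N=\dim\Omega$. For $\ell\in L_\rho$ let $\Omega_\ell$ be the set of tuples with $b_\ell(u_i,v_j)=0$ for all $i,j$. We claim that $\Omega_\ell$ is a union of two sets of size at most $N-s\rho/3$.

Choose $e_1,\dotsc,e_\rho\in Q$ such that the forms $b_\ell(\cdot,e_j)$ are linearly independent. Sending a tuple to the matrix $(b_\ell(u_i,e_j))$ is a surjective linear map $\Omega\to K^{s\times\rho}$. Put $m=\lfloor\rho/3\rfloor$. A matrix of rank at most $m$ is the product of an $s\times m$ and an $m\times\rho$ matrix, so these matrices form a set of size at most $m(s+\rho)\le2s\rho/3$. Their preimage in $\Omega$ has size at most $N-s\rho/3$. For any other choice of $u_1,\dotsc,u_s$, the equations confine each $v_j$ to a subspace of codimension at least $m+1>\rho/3$. This proves the claim.

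If $\sharp k=q$, the union of all $\Omega_\ell$ with $\ell\in L_r\cup\dotsb\cup L_s$ has at most
$$
\sum_{\rho\ge1}2q^{N-2\rho}\le\frac23\,q^N
$$
elements. If $k$ is infinite, the pairs consisting of an $\ell\in L_\rho$ and a tuple in $\Omega_\ell$ form a constructible set of dimension at most $N-2\rho$. The union then lies in a proper closed subset of $\Omega$, while the points defined over $k$ are dense. In both cases some tuple defined over $k$ lies outside the union. Let $U$ and $V$ be the spans of its two halves.
\qed
\end{proof}

\begin{corollary}\label{cor:detect}
Let $b_\ell$ be a bilinear form on $P\times Q$ depending linearly on $\ell\in L$, where $\dim L\le n$, and let $s=\lceil2\sqrt n\rceil+6$. There are subspaces $U\subseteq P$ and $V\subseteq Q$ of dimension at most $s$ such that $b_\ell(U,V)=0$ implies $\rk b_\ell<s$.
\end{corollary}

\begin{proof}
Take $r=s$ in Lemma~\ref{lem:detect}. We have $\size L_s\le n\le(s/3-2)s$.
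\qed
\end{proof}

\subsection{Products of Two Small Subspaces}

If $U$ and $V$ have dimension $s$, the dimension $d$ of $UV$ may be much less than $s^2$. We need a cost that decreases with $d$. The next lemma shows that almost all of $UV$ is spanned by products whose indices lie under a hyperbola.

\begin{lemma}\label{lem:span}
Let $\phi\colon U\times V\to E$ be bilinear, with $\dim U,\,\dim V\le s$. Suppose that the span $I$ of its values has dimension at most $d$. Then there are $u_1,\dotsc,u_s\in U$ and $v_1,\dotsc,v_s\in V$ such that the vectors $\phi(u_i,v_j)$ with $ij\le d$ span a subspace of codimension at most $s$ in $I$.
\end{lemma}

\begin{proof}
Let $u_1,\dotsc,u_s$ span $U$. Put $I_i=\phi(u_1,V)+\dotsb+\phi(u_i,V)$ and $r_i=\dim I_i/I_{i-1}$, where $I_0=0$. Then $r_i\le s$ and $\sum r_i\le d$. The map $\phi(u_i,\cdot)$ induces a surjection $V\to I_i/I_{i-1}$. Given $v_1,\dotsc,v_s$, let $e_i$ be the codimension in $I_i/I_{i-1}$ of the span of the images of $v_1,\dotsc,v_{r_i}$.

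If $k$ is infinite, each condition $e_i=0$ is the nonvanishing of a nonzero polynomial in the $v_j$, so all of them can be satisfied together. If $\sharp k=q$, choose the $v_j$ independently and uniformly at random. The images of $v_1,\dotsc,v_{r_i}$ satisfy exactly $q^{e_i}\ge1+e_i$ linear relations, counting the trivial one. The expected number of relations is $1+(q^{r_i}-1)q^{-r_i}<2$, so the expectation of $e_i$ is less than $1$. In both cases there is a choice with $\sum e_i\le s$.

The vectors $\phi(u_i,v_j)$ with $j\le r_i$ now span a space of dimension at least $\sum(r_i-e_i)\ge\dim I-s$. Renumber the pairs $(u_i,r_i)$ so that $r_1\ge r_2\ge\dotsb$. Then $j\le r_i$ implies $ij\le ir_i\le d$.
\qed
\end{proof}

The corresponding partial matrix multiplication is
$$
\Gamma(s,d,n)=\sum_{\substack{1\le i,j\le s\\ ij\le d}}\ \sum_{l=1}^n x_{ij}\,y_{jl}\,z_{li}.
$$

\begin{lemma}\label{lem:stair}
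Let $\theta$ be admissible. For all $s\ge1$ and $0\le d\le n$,
$$
\rk\Gamma(s,d,n)=O\bigl(sn\,(1+d/s)^\theta\bigr).
$$
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the terms with $j\le i$. Group them according to the power of two $m$ with $m\le j<2m$. Each group is a restriction of $\mm{a_m,m,n}$, where $a_m=\min(s,\lfloor d/m\rfloor)$. If the group is nonempty, then $m\le a_m$ and $m^2\le d\le n$. So $\mm{a_m,m,n}$ can be cut into
$$
\lceil a_m/m\rceil\,\lceil n/m^2\rceil\le4a_mn/m^3
$$
restrictions of $\mm{m,m,m^2}$, and its rank is $O(a_mn\,m^\theta)$.

Put $m_0=1+d/s$. Use $a_m\le s$ for $m\le m_0$ and $a_m\le sm_0/m$ for $m>m_0$. Since $0<\theta<1$, both resulting geometric series are $O(sn\,m_0^\theta)$.
\qed
\end{proof}

The structure theorem uses associativity only through the next lemma.

\begin{lemma}\label{lem:assoc}
Let $A$ be an algebra of dimension $n$. Let $u_i,v_j\in A$ and $z_i\in A^\ast$ for $1\le i,j\le s$, and let $S$ be the span of the products $u_iv_j$ with $ij\le d$. Each of the following bilinear maps has rank at most $\rk\Gamma(s,d,n)$:
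\begin{enumerate}
\item the multiplications $S\times A\to A$ and $A\times S\to A$;
\item the maps $(x,y)\mapsto\bigl(z_i(xyv_j)\bigr)_{ij\le d}$ and $(x,y)\mapsto\bigl(z_i(v_jxy)\bigr)_{ij\le d}$ on $A\times A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[f,a]=f(a)$ for $f\in A^\ast$ and $a\in A$. In dual bases this is an inner product of length $n$, and $\Gamma(s,d,n)$ is the sum over $ij\le d$ of $x_{ij}$ times the inner product of a vector indexed by $i$ with a vector indexed by $j$.

Write $x\in S$ as $\sum_{ij\le d}x_{ij}u_iv_j$, with coefficients depending linearly on $x$. For $y\in A$ and $z\in A^\ast$,
$$
z(xy)=\sum_{ij\le d}x_{ij}\,[z(u_i\,\cdot),\,v_jy],\qquad
z(yx)=\sum_{ij\le d}x_{ij}\,[z(\cdot\,v_j),\,yu_i].
$$
For $x,y\in A$,
$$
z_i(xyv_j)=[z_i(x\,\cdot),\,yv_j],\qquad z_i(v_jxy)=[z_i(\cdot\,y),\,v_jx].
$$
Thus each of the four maps is a restriction of $\Gamma(s,d,n)$, up to the order of the arguments.
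\qed
\end{proof}

\subsection{The Structure Theorem}

\begin{theorem}\label{thm:structure}
Let $k$ be any field, let $\theta$ be admissible, and let $A$ be an algebra of dimension $n$. There is a decomposition $A=X\oplus B\oplus W$ into subspaces, with projections $\pi_X$ and $\pi_W$, such that the bilinear map
$$
\Delta(x,y)=xy-\pi_W\bigl(\pi_X(x)\,\pi_X(y)\bigr)
$$
satisfies
\begin{equation}\label{eq:error}
\rk\Delta=O\Bigl(n^{3/2}\bigl(1+d/\sqrt n\,\bigr)^{\theta}\Bigr),\qquad d=\dim B.
\end{equation}
In particular, $\rk\Delta=O(n^{(3+\theta)/2})$, and hence $\rk\Delta=O(n^{25/16+\eps})$ for every $\eps>0$.
\end{theorem}

\begin{proof}
\emph{Choice of the subspaces.} Put $s=\lceil2\sqrt n\rceil+6$. Apply Corollary~\ref{cor:detect} to three families of forms:
\begin{itemize}
\item $(u,v)\mapsto z(uv)$ on $A\times A$, indexed by $z\in A^\ast$, giving $U,\,V\subseteq A$;
\item $(z,v)\mapsto z(wv)$ on $A^\ast\times A$, indexed by $w\in A$, giving $Z_1\subseteq A^\ast$ and $V_1\subseteq A$;
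\item $(z,v)\mapsto z(vw)$ on $A^\ast\times A$, indexed by $w\in A$, giving $Z_2\subseteq A^\ast$ and $V_2\subseteq A$.
\end{itemize}
All six subspaces have dimension at most $s$. Let $F\subseteq A^\ast$ be spanned by the functionals $z(\cdot\,v)$ with $z\in Z_1$, $v\in V_1$ and the functionals $z(v\,\cdot)$ with $z\in Z_2$, $v\in V_2$. Put $W=F^\perp$. The forms in the last two families have ranks $\dim wA$ and $\dim Aw$. Therefore:
\begin{enumerate}
\item[(a)] for $z\in(UV)^\perp$, the bilinear form $z(xy)$ has rank less than $s$;
\item[(b)] for $w\in W$, left and right multiplication by $w$ have rank less than $s$.
\end{enumerate}
Put $Y=UV+W$. Let $B$ be a complement of $W$ in $Y$, and let $X$ be a complement of $Y$ in $A$. Write $d=\dim B$ and $\gamma=\rk\Gamma(s,d,n)$.

\emph{Products with a factor in $Y$.} Apply Lemma~\ref{lem:span} to the multiplication $U\times V\to Y/W$. We obtain $Y=W+S+S'$, where $S$ is as in Lemma~\ref{lem:assoc} and $\dim S'\le s$. The multiplication $W\times A\to A$ has rank at most $sn$, by~(b) applied to a basis of $W$. The multiplication $S'\times A\to A$ has rank at most $sn$ trivially, and $S\times A\to A$ has rank at most $\gamma$. The same bounds hold with the factors exchanged. Hence
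\begin{equation}\label{eq:inputs}
\rk(Y\times A\to A)\le\gamma+2sn,\qquad\rk(A\times Y\to A)\le\gamma+2sn.
\end{equation}

\emph{The product modulo $W$.} The dual space of $A/W$ is $F$. Its subspace $Y^\perp$ has codimension $d$. Apply Lemma~\ref{lem:span} to the two bilinear maps
\begin{align*}
Z_1\times V_1&\to F/Y^\perp,&(z,v)&\mapsto z(\cdot\,v),\\
Z_2\times V_2&\to F/Y^\perp,&(z,v)&\mapsto z(v\,\cdot).
\end{align*}
Their values together span $F/Y^\perp$. It follows that $F$ is spanned by a basis of $Y^\perp$, two families $z_i(\cdot\,v_j)$ and $z'_i(v'_j\,\cdot)$ indexed by $i,j\le s$ with $ij\le d$, and at most $2s$ further functionals.

We evaluate all of these on $xy$. By~(a), the basis of $Y^\perp$ costs at most $sn$ products. By Lemma~\ref{lem:assoc}, the two families cost at most $2\gamma$. Each further functional costs at most $n$. Thus
\begin{equation}\label{eq:outputs}
\rk(A\times A\to A/W)\le2\gamma+3sn.
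\end{equation}

\emph{Conclusion.} With $x'=\pi_X(x)$ and $y'=\pi_X(y)$ we have
$$
\Delta(x,y)=(x-x')\,y+x'\,(y-y')+(1-\pi_W)(x'y').
$$
Here $x-x'$ and $y-y'$ lie in $Y$, and $1-\pi_W$ factors through $A/W$. By~\eqref{eq:inputs} and~\eqref{eq:outputs}, $\rk\Delta\le4\gamma+7sn$. Lemma~\ref{lem:stair} now gives~\eqref{eq:error}. The last two bounds follow from $d\le n$ and Theorem~\ref{thm:rect}, since the decomposition does not depend on $\theta$.
\qed
\end{proof}

We call the map $\beta\colon X\times X\to W$, $\beta(x,y)=\pi_W(xy)$, a \emph{core} of $A$. Extended by zero, it is a multiplication on the space $A$ in which all triple products vanish. It is also a restriction of the multiplication of $A$, so
\begin{equation}\label{eq:core}
\rk\beta\le\rk A\le\rk\beta+\rk\Delta .
\end{equation}
The subspaces $X$, $B$ and $W$ are not canonical and need not be subalgebras or ideals.

\begin{remark}
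Theorem~\ref{thm:structure} also holds for Lie algebras. The Jacobi identity writes each of the four maps of Lemma~\ref{lem:assoc} as a sum of two restrictions of $\Gamma(s,d,n)$, and the rest of the proof is unchanged. The core of a Lie algebra is alternating, and the core of a commutative algebra is symmetric.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use the standard count of parameters.

\begin{lemma}\label{lem:count}
Over every field, $M_k(a,b,c)\ge abc/(a+b+c)$ for all $a,b,c\ge1$.
\end{lemma}

\begin{proof}
For $r=M_k(a,b,c)$, forming the sum of $r$ terms of rank at most one is a surjective polynomial map $k^{r(a+b+c)}\to k^{abc}$. If $k$ is finite, compare the cardinalities. If $k$ is infinite, surjectivity implies that the $abc$ components of the map are algebraically independent.
\qed
\end{proof}

For the format of a core this bound takes the form
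\begin{equation}\label{eq:h}
\frac{a^2c}{2a+c}=(a+c)^2\,h\Bigl(\frac a{a+c}\Bigr),\qquad h(x)=\frac{x^2(1-x)}{1+x}.
\end{equation}
Since $h'(x)=2x(1-x-x^2)/(1+x)^2$, the maximum of $h$ on $[0,1]$ is attained at $\psi=(\sqrt5-1)/2$. As $1-\psi=\psi^2$ and $1+\psi=\psi^{-1}$, it equals $\psi^5=\kappa$.

\begin{theorem}\label{thm:lower}
Over every field,
$$
R_k(n)\ge\max_{a+c=n-1}M_k(a,a,c)\ge\kappa n^2-O(n).
$$
\end{theorem}

\begin{proof}
Every $\beta\colon k^a\times k^a\to k^c$ is a restriction of the multiplication of $A_\beta$, which has dimension $a+c+1$. Take $a=\lfloor\psi(n-1)\rfloor$ and use Lemma~\ref{lem:count} and~\eqref{eq:h}.
\qed
\end{proof}

These algebras need linearly many generators. With fewer generators an arbitrary bilinear map can still be placed in the top degree.

\begin{theorem}\label{thm:lowergen}
Let $k$ be any field and let $2\le g\le n/5$. There is an algebra of dimension at most $n$ with $g$ generators whose rank is at least $gn/60$.
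\end{theorem}

\begin{proof}
Put $m=\lfloor n/5\rfloor\ge g$ and choose $\ell\ge1$ with $g^\ell\le m<g^{\ell+1}$. Fix a set $H$ of $e=\lfloor m/g\rfloor$ words of length $\ell$ in $g$ letters. Note that $m/2\le ge\le m$. Below, $t$ and $t'$ denote letters and $w$ denotes a word in $H$. Let $\beta\colon k^g\times k^{ge}\to k^m$ be a bilinear map of maximal rank, with the bases of its arguments indexed by the letters $t$ and the words $wt'$.

Define a graded subspace $I$ of the free associative algebra on the $g$ letters as follows. It is zero in degrees at most $\ell$. In degree $\ell+1$ it is spanned by the words that have neither of the forms $tw$ and $wt'$. In degree $\ell+2$ it is the kernel of the linear map sending $twt'$ to $\beta(t,wt')$ and all other words to zero. In higher degrees it is everything.

Multiplying a word of $I$ of length $\ell+1$ by a letter on either side never gives a word $twt'$. So $I$ is an ideal. The quotient has dimension at most $2g^\ell+2ge+m\le n$, and $\beta$ is a restriction of its multiplication. By Lemma~\ref{lem:count} its rank is at least $g\cdot ge\cdot m/(3m)\ge gm/6\ge gn/60$.
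\qed
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{The Maximal Rank}

The error in~\eqref{eq:error} exceeds order $n^{3/2}$ only when $B$ is large. But $B$ takes no part in the core, so a large $B$ makes the core smaller. This saving outweighs the error.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item If $k$ is algebraically closed or $k=\RR$, then
$$
R_k(n)=\frac{5\sqrt5-11}{2}\,n^2+O(n^{3/2}).
$$
\item Over every field, $\kappa n^2-O(n)\le R_k(n)\le\frac14n^2+O(n^{3/2})$.
\item Over every field and for every $\eps>0$,
$$
R_k(n)=\max_{a+c=n-1}M_k(a,a,c)+O(n^{25/16+\eps}).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
All the lower bounds are contained in Theorem~\ref{thm:lower}. For the upper bounds, let $A$ have dimension $n$ and apply Theorem~\ref{thm:structure}. Put $a=\dim X$ and $c=\dim W$, so that $a+c=n-d$. The core satisfies
$$
\rk\beta\le M_k(a,a,c)\le\lambda(n-d)^2+O(n^{3/2}).
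$$
In the first case this holds with $\lambda=\kappa$, by Corollary~\ref{cor:bumi} and~\eqref{eq:h}. Over every field it holds with $\lambda=\frac14$, because $M_k(a,a,c)\le ac$.

Now $(n-d)^2\le n^2-nd$. Put $t=d/\sqrt n$ and $\theta=\log_27-2$. By~\eqref{eq:error} and~\eqref{eq:core} there is a constant $C$ with
$$
\rk A\le\lambda n^2+n^{3/2}\bigl(C(1+t)^\theta-\lambda t\bigr).
$$
Since $\theta<1$, the bracket is bounded from above for $t\ge0$. This proves the first two statements.

For the third, note that deleting one coordinate of $X$ or of $W$ lowers the rank of $\beta$ by at most $2n$. Hence $\rk\beta\le\max_{a+c=n-1}M_k(a,a,c)+2n$, and it remains to use~\eqref{eq:core} with $\rk\Delta=O(n^{25/16+\eps})$.
\qed
\end{proof}

\subsection{Algebras with Few Generators}

A finite group is a product of two subsets of size $O(\sqrt{\sharp G})$~\cite{KoLe}. The following is a linear analogue for arbitrary algebras.

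\begin{lemma}\label{lem:factor}
Let $A$ be an algebra of dimension $n$ over any field, generated by $g\ge1$ elements. Then $A=UV$ for two subspaces of dimension at most $s=\lceil6\sqrt{gn}\,\rceil+6$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:detect} with $r=1$ to the forms $b_z(x,y)=z(xy)$, $z\in A^\ast$. To estimate the sets $L_\rho$, extend scalars to $K$ and fix a basis of $A$ consisting of words in the generators.

Let $b_z$ have rank $\rho<s$. Then $I=\{y:z(Ay)=0\}$ is a left ideal of codimension $\rho$, and $z$ vanishes on $I$. Choose a basis of the module $A/I$. The generators act on it by $\rho\times\rho$ matrices $T_1,\dotsc,T_g$, the class of $1$ is a column $\xi$, and $z$ induces a row $\eta$. The value of $z$ on a word $w$ in the generators is $\eta\,w(T_1,\dotsc,T_g)\,\xi$. So $L_\rho$ lies in the image of a polynomial map in $g\rho^2+2\rho\le3g\rho^2$ variables. Hence
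$$
\size L_\rho\le\min(3g\rho^2,\,n)\le\sqrt{3gn}\,\rho\le(s/3-2)\rho .
$$
Also $\size L_s\le n\le(s/3-2)s$.

Lemma~\ref{lem:detect} gives $U$ and $V$ such that $z(UV)=0$ implies $b_z=0$. Since $A$ has a unity, $b_z=0$ implies $z=0$. Therefore $UV=A$.
\qed
\end{proof}

\begin{theorem}\label{thm:gen}
Let $k$ be any field and let $\theta$ be admissible. If an algebra $A$ of dimension $n$ is generated by $g$ elements, $1\le g\le n$, then
$$
\rk A=O\bigl(g^{1/2}\,n^{3/2}\,(n/g)^{\theta/2}\bigr).
$$
In particular, $\rk A=O\bigl(g^{7/16}n^{25/16}(n/g)^\eps\bigr)$ for every $\eps>0$. If $\omega=2$ over $k$, then $\rk A=O\bigl(g^{1/2}n^{3/2}(n/g)^\eps\bigr)$.
\end{theorem}

\begin{proof}
Take $U$, $V$ and $s$ from Lemma~\ref{lem:factor}, and apply Lemma~\ref{lem:span} to the multiplication $U\times V\to A$ with $d=n$. We obtain $A=S+S'$, where $S$ is as in Lemma~\ref{lem:assoc} and $\dim S'\le s$. By Lemmas~\ref{lem:assoc} and~\ref{lem:stair},
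$$
\rk A\le\rk\Gamma(s,n,n)+sn=O\bigl(sn\,(1+n/s)^\theta\bigr).
$$
Finally, $s\le13\sqrt{gn}$ and $1+n/s\le2\sqrt{n/g}$.
\qed
\end{proof}

The number of generators is controlled by the top layer of the radical.

\begin{corollary}\label{cor:radical}
Let $A$ be an algebra of dimension $n$ over any field, and let $r=\dim\bigl(\rad A/(\rad A)^2\bigr)$.
\begin{enumerate}
\item For every $\eps>0$, $\rk A=O\bigl((1+r)^{7/16}n^{25/16+\eps}\bigr)$.
\item In a family of algebras with $n\to\infty$ and $r=o(n)$, the rank is $o(n^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gen} it suffices to generate $A$ by $r+O(\log n)$ elements.

A division algebra $D$ of dimension at most $n$ needs at most $\log_2n$ generators. Indeed, its subalgebras are division algebras, so adjoining a new element at least doubles the dimension. The upper and the lower shift matrix then suffice to generate a matrix algebra over $D$. The central idempotents of $A/\rad A$ are generated by $\lceil\log_2n\rceil$ of them. Given these, the simple factors can share their generators componentwise. So $A/\rad A$ has $O(\log n)$ generators.

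Lift them to $A$ and add $r$ elements spanning $\rad A$ modulo its square. Products of the latter span $\rad A$, because $\rad A$ is nilpotent.
\qed
\end{proof}

\begin{remark}
Twisted and ordinary group algebras, Clifford algebras, tensor powers of a fixed algebra, and semisimple algebras have $O(\log n)$ generators. So all of them have rank $O(n^{25/16+\eps})$ over every field. For special classes better bounds are available, for instance $O(n^{\omega/2+\eps})$ for semisimple group algebras over algebraically closed fields~\cite{Posp}. Theorem~\ref{thm:gen} needs no information beyond the number of generators.
\end{remark}

\subsection{Typical Algebras}

The maximum of $x^2(1-x)$ on $[0,1]$ is $\frac4{27}$, attained only at $x=\frac23$. So the algebras $A_\beta$ with $\dim X=\lfloor\frac23(n-1)\rfloor$ form an affine subspace of $\Alg_n$ of dimension
\begin{equation}\label{eq:family}
\tfrac4{27}n^3-O(n^2).
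\end{equation}
The number of parameters is largest at the proportion $\frac23$, whereas the rank is largest at $\psi=0.618\dotso$ The structure theorem shows that this discrepancy persists among all algebras.

\begin{theorem}\label{thm:typical}
Let $k$ be algebraically closed. For every $\eta>0$ there is $\delta>0$ such that, for all large $n$, the points of $\Alg_n$ with
$$
\bigl|\rk A-\tfrac4{45}n^2\bigr|>\eta n^2
$$
lie in a closed set of dimension at most $(\frac4{27}-\delta)n^3$. In particular, the general point of every component of $\Alg_n$ of maximal dimension has rank $(\frac4{45}+o(1))n^2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:structure}, every multiplication in $\Alg_n$ has the form
\begin{equation}\label{eq:param}
(x,y)\mapsto\iota\bigl(\beta(\pi x,\pi y)\bigr)+\Delta(x,y),
\end{equation}
where $\pi\colon k^n\to k^a$ and $\iota\colon k^c\to k^n$ are linear, $\beta\colon k^a\times k^a\to k^c$ is a core, and $\rk\Delta=o(n^2)$ uniformly. Padding $\beta$ with zero outputs, we may assume that $a+c=n$. The maps $\pi$, $\iota$ and $\Delta$ depend on $o(n^3)$ parameters. There are finitely many values of $a$, so it suffices to bound the dimension of the set of possible $\beta$ for each of them. Put $\alpha=a/n$, and note that $h(\frac23)=\frac4{45}$.

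Suppose that $\rk A<(\frac4{45}-\eta)n^2$. By~\eqref{eq:core} the same bound holds for $\rk\beta$. Each term of rank one has $2a+c=(1+\alpha)n$ parameters, so $\beta$ lies in a set of dimension at most
$$
n^3\min\bigl(\alpha^2(1-\alpha),\ (1+\alpha)(\tfrac4{45}-\eta)\bigr).
$$
The first entry is less than $\frac4{27}$ for $\alpha\ne\frac23$, and the second is less than $\frac4{27}$ for $\alpha=\frac23$. By compactness, the minimum is bounded away from $\frac4{27}$ on $[0,1]$.

Suppose that $\rk A>(\frac4{45}+\eta)n^2$. By~\eqref{eq:core}, \eqref{eq:h} and Corollary~\ref{cor:bumi}, we have $h(\alpha)\ge\frac4{45}+\frac\eta2$ for large $n$. So $\alpha$ lies in a compact set not containing $\frac23$. On this set $\alpha^2(1-\alpha)$ is bounded away from $\frac4{27}$, and $\beta$ has $\alpha^2(1-\alpha)n^3$ coefficients.

This proves the first statement. The second follows from~\eqref{eq:family}.
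\qed
\end{proof}

For Boolean circuits the typical and the maximal complexity do agree. We allow all gates with two inputs.

\begin{theorem}\label{thm:boolean}
Let $k=\FF_2$. Every multiplication in $\Alg_n$ is computed by a circuit with at most
$$
\Bigl(\frac4{81}+o(1)\Bigr)\frac{n^3}{\log_2n}
$$
gates. For every $\eta>0$, the proportion of those that can be computed with $(\frac4{81}-\eta)n^3/\log_2n$ gates tends to zero.
\end{theorem}

\begin{proof}
The representation~\eqref{eq:param} holds over every field. The map $\Delta$ costs $O(n\rk\Delta)=o(n^3/\log n)$ gates. The maps $\pi$ and $\iota$, and the $a^2$ products of coordinates of $\pi x$ and $\pi y$, cost $O(n^2)$ gates. It remains to form $c$ sums of these products. Increase $a$ and $c$, if necessary, to $\lceil n/\log_2n\rceil$. Then $a^2c\le(\frac4{27}+o(1))n^3$ and $\log_2(a^2c)=(3+o(1))\log_2n$, so Theorem~\ref{thm:pipp} gives the upper bound.

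For $n^2\le L\le n^3$, Shannon's counting argument shows that circuits with $2n$ inputs, $n$ outputs and at most $L$ gates compute at most $2^{L\log_2L+O(L)}$ maps. For $L=(\frac4{81}-\eta)n^3/\log_2n$ this number is at most $2^{(4/27-3\eta+o(1))n^3}$. Compare it with~\eqref{eq:family}.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Up to a subquadratic number of products, multiplication in any associative algebra reduces to one bilinear map whose input and output spaces together have dimension at most that of the algebra. This determines the maximal rank over algebraically closed fields and over $\RR$. The following questions are not settled here.

\begin{enumerate}
\item Over other fields, for instance the rationals and the finite fields, we only place $R_k(n)/n^2$ asymptotically between $\kappa$ and $\frac14$. By Theorem~\ref{thm:main}, what remains is a question about arbitrary bilinear maps.

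\item Theorems~\ref{thm:lowergen} and~\ref{thm:gen} leave a gap, which even for $\omega=2$ extends from $gn$ to about $g^{1/2}n^{3/2}$. Here is a test case. Let the diagonal $m\times m$ matrices act on both sides of two copies $X$ and $W$ of $k^{m\times m}$, and define $X\times X\to W$ by $(xy)_{il}=\sum_jc_{ijl}x_{ij}y_{jl}$, with $XW=WX=WW=0$. For any constants $c_{ijl}$ this is an algebra of dimension $2m^2+m$ with $O(\log m)$ generators. So an exponent below $\frac32$ for algebras with few generators would give subcubic rank for matrix multiplication with arbitrary weights.

\item Pospelov~\cite{Posp} asks whether the radical affects the order of the complexity of a group algebra. Our method does not show that $\rk k[G]=O((\sharp G)^{\omega/2+\eps})$ when the characteristic divides $\sharp G$.

\item What is the maximal rank of a commutative algebra? Over an algebraically closed field, counting symmetric cores and Theorem~\ref{thm:main} place it asymptotically between $\frac\kappa2n^2$ and $\kappa n^2$.

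\item The lower bounds above are existence statements. Constructing explicit algebras of quadratic rank remains open.
\end{enumerate}

\end{document}
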